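\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}

\newcounter{claim}
\newenvironment{claim}
{\refstepcounter{claim}\begin{trivlist}\item[]{\bf Claim~\theclaim.}\space\itshape}
{\end{trivlist}}
\newenvironment{cpf}
{\begin{trivlist}\item[]{\em Proof of claim. }}
{\hfill$\diamond$\end{trivlist}}

\newcommand{\transp}{\mathsf T}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\A}{\mathcal A}
\newcommand{\V}{\mathcal V}

\begin{document}

\title{Only coordinate recession cones guarantee\\ a polyhedral aggregation closure}
\author{Claude}
\date{Autonomous unpublished manuscript}
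\maketitle

\begin{abstract}
The aggregation closure of an integer program is the intersection of the integer hulls of all knapsack sets obtained by combining its constraints into one inequality.
It is known to be a polyhedron for packing and for covering problems.
We show that in general it is not a polyhedron, and we determine the recession cones for which it must be one: they are exactly the faces of the nonnegative orthant.

The positive half requires neither rational data nor a polyhedral input.
The sum of any compact subset of $\R^n_+$ and a face of $\R^n_+$ has a rational polyhedron as its aggregation closure.
The negative half comes from a system with two constraints, four variables and a single negative coefficient.
With one continuous variable, polyhedrality fails even for a rational polytope.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Write $\N=\{0,1,2,\ldots\}$ and $[n]=\{1,\ldots,n\}$.
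Let $P=\{x\in\R^n_+\mid Ax\le b\}$, where $A\in\R^{m\times n}$ and $b\in\R^m$ have entries of arbitrary sign.
Every $\lambda\in\R^m_+$ gives a relaxation of $P\cap\Z^n$ with one constraint.
The \emph{aggregation closure} of $P$ is
\begin{equation}\label{eq:def}
\A(P):=\bigcap_{\lambda\in\R^m_+}\conv(\{x\in\N^n\mid \lambda^\transp Ax\le\lambda^\transp b\}).
\end{equation}
It measures the combined strength of all cutting planes that can be derived from a single implied inequality and nonnegativity.
See \cite{bodur,diw,dm}, and \cite{fl} for the 0/1 version, known as the knapsack closure.

Bodur, Del Pia, Dey, Molinaro and Pokutta \cite{bodur} studied this closure for packing and covering problems, and asked whether it is a polyhedron.
Del Pia, Gijswijt, Linderoth and Zhu \cite{dglz} settled the packing case by showing that integer packing sets are well-quasi-ordered by inclusion.
Pashkovich, Poirrier and Pulyassary \cite{ppp} independently settled both cases.
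These proofs use that all entries of $A$ have the same sign.
Our main result identifies the geometric reason behind the two theorems, and shows how far it extends.

For $J\subseteq[n]$, let $\R^J_+$ be the cone generated by the unit vectors $e^j$, $j\in J$.
We call these cones, which are the faces of $\R^n_+$, \emph{coordinate cones}.

\begin{theorem}\label{thm:main}
Let $C\subseteq\R^n_+$ be a rational polyhedral cone. The following statements are equivalent:
\begin{enumerate}
\item[\textup{(i)}] $C$ is a coordinate cone;
\item[\textup{(ii)}] for all $d\in\N$, every nonempty rational polyhedron $P\subseteq\R^{n+d}_+$ with recession cone $C\times\{0\}$ has a polyhedral aggregation closure;
\item[\textup{(iii)}] statement \textup{(ii)} holds for $d=2$.
\end{enumerate}
\end{theorem}

We prove the implication from (i) to (ii) for a larger class of sets.
As in \cite{dglz}, we extend the closure by using all valid inequalities.
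For a nonempty set $D\subseteq\R^n_+$, put
\begin{equation}\label{eq:def2}
\A(D):=\bigcap_{v}\conv(\{x\in\N^n\mid v(x)\ge0\}),
\end{equation}
where $v$ ranges over the real affine functions that are nonnegative on $D$.
The following was noted in \cite{dglz} for packing polyhedra.

\begin{observation}\label{obs:farkas}
Definitions \eqref{eq:def} and \eqref{eq:def2} agree for every nonempty polyhedron $P\subseteq\R^n_+$.
\end{observation}
\begin{proof}
Each function $\lambda^\transp(b-Ax)$ is nonnegative on $P$.
Conversely, if $v\ge0$ on $P$, then Farkas' lemma gives $\lambda\ge0$ with $v(x)\ge\lambda^\transp(b-Ax)$ for all $x\ge0$.
\end{proof}

\begin{theorem}\label{thm:positive}
Let $D=B+\R^J_+$, where $B\subseteq\R^n_+$ is nonempty and compact and $J\subseteq[n]$.
Then $\A(D)$ is a rational polyhedron, and finitely many functions $v$ suffice in \eqref{eq:def2}.
\end{theorem}

For a system $Ax\le b$, $x\ge0$, the hypothesis says that every variable is bounded on $P$ or has a nonpositive column.
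This includes packing polyhedra, covering polyhedra and all polytopes, with arbitrary real data.
Just outside this class the conclusion fails.

\begin{theorem}\label{thm:example}
The aggregation closure of
$$
P^*:=\{x\in\R^4_+\mid 2x_1+3x_2\le9,\quad x_1+9x_3-9x_4\le9\}
$$
is not a polyhedron.
\end{theorem}

Thus the packing theorem of \cite{dglz,ppp} does not survive a single negative entry.
Moreover, $P^*$ is a sign-pattern polyhedron in the sense of Dey, Iroume and Wang \cite{diw}, so polyhedrality does not extend to that class.

For a mixed-integer program, the aggregation closure is defined by \eqref{eq:def} with $\N^n$ replaced by $\N^p\times\R^{n-p}_+$; see \cite{dm}.
In this setting even boundedness does not help.

\begin{theorem}\label{thm:mixed}
Let $x_1,\ldots,x_4$ be integer variables and let $x_5$ be continuous.
The aggregation closure of the polytope
$$
P^{**}:=\{x\in\R^5_+\mid 2x_1+3x_2\le9,\quad x_1+9x_3-9x_4-9x_5\le9,\quad x_4+x_5\le2\}
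$$
is not a polyhedron.
\end{theorem}

Our results relate to the closest earlier work as follows.
(i) The papers \cite{dglz,ppp} also treat the closure with $k\ge2$ simultaneous aggregations, whereas we only consider $k=1$.
(ii) For $k=1$, Theorem~\ref{thm:positive} contains their polyhedrality theorems. This includes the theorem of \cite{dglz} on downsets of $\R^n_+$, because the closed convex hull of a downset has the form $B+\R^J_+$.
(iii) Zhu \cite{zhu} treats non-polyhedral covering sets. These may have asymptotes, in which case Theorem~\ref{thm:positive} does not apply to them.
(iv) Theorem~\ref{thm:main} concerns classes of polyhedra. An individual polyhedron, such as an integral one, can have a polyhedral closure whatever its recession cone.

Several related closures are polyhedral for \emph{every} rational polyhedron.
This holds for the Chv\'atal--Gomory closure \cite{schrijver}, for its strengthening by variable bounds \cite{dgl}, and for the split closure, also with continuous variables \cite{cks}.
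Theorems~\ref{thm:example} and~\ref{thm:mixed} show that the aggregation closure behaves differently.
On the other hand, the case $J=\emptyset$ of Theorem~\ref{thm:positive} parallels the theorems of Dunkel and Schulz \cite{ds} and of Dadush, Dey and Vielma \cite{ddv} on the Chv\'atal--Gomory closure of irrational polytopes and compact convex sets.

From \cite{ddv} and from Braun and Pokutta \cite{bp} we borrow the plan of lifting cuts from faces and then covering a sphere of inequalities by finitely many neighborhoods.
We recognize a cut by examining the integer points that violate it, in the spirit of the verification scheme of Dey and Pokutta \cite{dp}.
The main difficulty is that knapsack sets with mixed signs are not well-quasi-ordered, so the finite basis used in \cite{dglz} is unavailable.
We show instead that only a finite part of each knapsack set, and of each limit of such sets, is needed to contain the closure.
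Compactness of the space of subsets of $\N^n$ then plays the role of the finite basis property.

Section~\ref{sec:prelim} collects the classical results that we use.
Theorem~\ref{thm:positive} is proved in Section~\ref{sec:positive}, Theorems~\ref{thm:example} and~\ref{thm:main} in Section~\ref{sec:negative}, and Theorem~\ref{thm:mixed} in Section~\ref{sec:mixed}.

\section{Preliminaries on polyhedra and lattices}
\label{sec:prelim}

The linear part of an affine function $f$ on $\R^n$ is denoted by $\bar f$, and $\bar f_j:=\bar f(e^j)$.
We call $f$ \emph{rational} if all its coefficients, including the constant term, are rational.
For $S\subseteq\N^n$ we write
$$
S(f):=\{z\in S\mid f(z)<0\}.
$$
The linear space parallel to an affine subspace $H$ is denoted by $\vec H$.

\begin{lemma}[Gordan--Dickson, \cite{dickson}]\label{lem:dickson}
Every $X\subseteq\N^n$ has a finite subset $Y$ such that each $z\in X$ satisfies $z\ge y$ for some $y\in Y$.
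\end{lemma}

\begin{lemma}[Meyer, \cite{meyer}]\label{lem:meyer}
The convex hull of the integer points of a rational polyhedron is a rational polyhedron.
\end{lemma}

\begin{lemma}[Hoffman, \cite{hoffman}]\label{lem:hoffman}
For every feasible finite system of real linear inequalities there is a constant $\kappa$ such that the distance from any point to the solution set is at most $\kappa$ times the largest violation at that point.
\end{lemma}

\begin{lemma}[Dirichlet and Kronecker, see \cite{cassels}]\label{lem:dio}
Let $r\in\R^n$ and $\varepsilon>0$.
\begin{enumerate}
\item[\textup{(i)}] For every integer $q\ge1$ there are arbitrarily large multiples $T$ of $q$ such that $Tr$ is within distance $\varepsilon$ of $\Z^n$.
\item[\textup{(ii)}] Let $L$ be the smallest rational linear subspace containing $r$, and let $h\in L$. There are arbitrarily large real $t$ such that $h+tr$ is within distance $\varepsilon$ of $L\cap\Z^n$.
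\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:sep}
Let $D=B+\R^J_+$ with $B$ nonempty, compact and convex, and let $Q$ be a polyhedron disjoint from $D$.
Then some affine function $v$ satisfies $\inf_D v>0$ and $v<0$ on $Q$.
\end{lemma}
\begin{proof}
If $Q=\emptyset$, take $v=1$.
Otherwise $B$ is disjoint from the polyhedron $Q-\R^J_+$, so some affine $v$ is positive on $B$ and negative on $Q-\R^J_+$.
The latter forces $\bar v_j\ge0$ for $j\in J$, and so $\inf_Dv=\min_Bv>0$.
\end{proof}

\section{Polyhedrality for coordinate recession cones}
\label{sec:positive}

The proof of Theorem~\ref{thm:positive} is by induction over affine sections of $\N^n$.
A triple $(S,J,D)$ is an \emph{instance} if
\begin{itemize}
\item $S\subseteq\N^n$ is nonempty and $S=H\cap\N^n$, where $H:=\aff(S)$;
\item $J\subseteq[n]$, and $S+e^j\subseteq S$ for all $j\in J$;
\item $D=B+\R^J_+$ for a compact convex, possibly empty, set $B\subseteq H\cap\R^n_+$.
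\end{itemize}
A \emph{cut} of the instance is a rational affine function $c$ such that
$$
\bar c_j\ge0\quad\forall j\in J\qquad\text{and}\qquad D\cap\conv(S(c))=\emptyset.
$$
Both conditions depend only on the restriction of $c$ to $H$.
A \emph{cut polyhedron} is a set $\{x\in H\mid c^1(x)\ge0,\ldots,c^m(x)\ge0\}$, where $c^1,\ldots,c^m$ are cuts.
A set $X\subseteq S$ is \emph{admissible} if
$$
X+e^j\subseteq X\quad\forall j\in J\qquad\text{and}\qquad D\cap\conv(S\setminus X)=\emptyset.
$$
We will use two immediate consequences of the definitions.
If $D\ne\emptyset$, every rational affine function that is nonnegative on $D$ is a cut.
The same is true of every rational affine function that is nonnegative on some nonempty admissible set.

\begin{proposition}\label{prop:key}
Every instance has a cut polyhedron that is contained in $\conv(X)$ for all admissible sets $X$.
\end{proposition}

We first explain how cuts are lifted from a hyperplane.
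Fix an instance with $D\ne\emptyset$ and a real affine function $w$ that is nonnegative on $D$.
Then $\bar w_j\ge0$ for $j\in J$.
Define
$$
S_0:=\{z\in S\mid w(z)=0\},\qquad J_0:=\{j\in J\mid\bar w_j=0\},
$$
and let $W$ be the space of affine functions $f$ on $\R^n$ with $f=0$ on $S_0$ and $\bar f_j=0$ for all $j\in J_0$.
This space contains $w$ and is defined by rational equations.
If $S_0\ne\emptyset$, put $H_0:=\aff(S_0)$.
In that case $S_0=H_0\cap\N^n$ and $S_0+e^j\subseteq S_0$ for $j\in J_0$, so $W$ consists of all affine functions that vanish on $H_0$.

\begin{lemma}\label{lem:lift}
Let $c$ be a rational affine function with $\bar c_j\ge0$ for all $j\in J_0$ and $D\cap\conv(S_0(c))=\emptyset$.
Then $c+W$ has a nonempty relatively open subset $U$ whose rational elements are all cuts.
If $c=0$, then $U$ can be chosen to contain a positive multiple of $w$.
\end{lemma}

\begin{proof}
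We first choose a suitable representative of $c$ and a certificate for it.

\begin{claim}\label{cl:cert}
There are $c^*\in c+W$, an affine function $v$ and a number $\gamma\ge1$ such that
$$
\inf_Dv>0,\qquad v<0\text{ on }S_0(c),\qquad v\le c^*+\gamma\text{ on }\R^n_+.
$$
If $c=0$, we can take $c^*=0$.
\end{claim}
\begin{cpf}
Choose $t\ge0$ so that $c^\circ:=c+tw$ has nonnegative coefficients on $J$, with $t=0$ if $c=0$.
Then $c^\circ$ is bounded below on $D$.
If $S_0(c)=\emptyset$, take $c^*=c^\circ$ and $v=c^\circ+\gamma$ with $\gamma$ large.

Suppose that $S_0(c)\ne\emptyset$.
As $c$ is rational, $S_0(c)$ is the set of integer points of a rational polyhedron.
By Lemmas~\ref{lem:meyer} and~\ref{lem:sep}, there is an affine $v^\circ$ with $\inf_Dv^\circ>0$ and $v^\circ<0$ on $S_0(c)$.
The set $S_0(c)$ is closed under adding integer vectors of the rational cone $\{r\in\vec H_0\mid r\ge0,\ \bar c(r)\le0\}$.
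Hence $\bar v^\circ\le0$ on this cone.
By Farkas' lemma there are $\lambda\ge0$ and $h\in W$ with $\bar v^\circ_j\le\lambda\bar c_j+\bar h_j$ for all $j\in[n]$.
For small $\varepsilon>0$, the functions
$$
v:=\frac{v^\circ+\varepsilon c^\circ}{\lambda+\varepsilon},\qquad
c^*:=\frac{\lambda c+h+\varepsilon c^\circ}{\lambda+\varepsilon}\in c+W
$$
have the first two properties.
The third holds for large $\gamma$, because $\bar v_j\le\bar c^*_j$ for all $j$.
\end{cpf}

Let $\rho(x):=1+\sum_{j\in[n]\setminus J_0}x_j$.
Since $\bar c^*_j\ge0$ for $j\in J_0$, we may increase $\gamma$ so that $c^*\ge-\gamma\rho$ on $\R^n_+$.
Choose $\delta\in(0,1]$ such that
\begin{equation}\label{eq:tilt}
v-3\delta\rho+w\ge0\quad\text{on }D.
\end{equation}
This is the essential use of the form of $D$.
The function $v+w$ is positive on the compact set $B$, and its $j$-th coefficient is positive for $j\in J\setminus J_0$.
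For $j\in J_0$ that coefficient is nonnegative and $\bar\rho_j=0$.
So \eqref{eq:tilt} holds for small $\delta$.

Put $R:=\gamma/\delta$.
The function $w$ does not depend on the coordinates in $J_0$, so it takes finitely many values on $\{z\in S\mid\rho(z)<R\}$.
Choose $\eta>0$ so that each of these values is $0$ or has absolute value at least $\eta$, and put $K:=\gamma/\eta$.
Finally, choose $N\ge1$ so large that
$$
\frac{2\gamma K}{N}\le\delta,\qquad \frac{2\gamma R}{N}\le\eta,\qquad \bar c^*_j+N\bar w_j\ge\delta\quad\forall j\in J\setminus J_0.
$$
Let $U$ consist of the functions $c^*+Nw+f$, where $f\in W$ has all coefficients, including the constant term, in $(-\delta,\delta)$.
Note that $|f|\le\delta\rho$ on $\R^n_+$ for such $f$.

Let $c'\in U$.
Its coefficients on $J$ are nonnegative.
By \eqref{eq:tilt}, the function
$$
v':=v-3\delta\rho+(N+K)w
$$
is nonnegative on $D$.
It therefore suffices to prove that $v'(z)<0$ for every $z\in S(c')$.
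For such $z$ we have $c^*(z)+Nw(z)<\delta\rho(z)$, which gives
\begin{equation}\label{eq:two}
Nw(z)<2\gamma\rho(z)\qquad\text{and}\qquad v'(z)<\gamma-2\delta\rho(z)+Kw(z).
\end{equation}
If $\rho(z)\ge R$, then \eqref{eq:two} yields $Kw(z)\le\delta\rho(z)$ and $v'(z)<\gamma-\delta\rho(z)\le0$.
If $\rho(z)<R$, then \eqref{eq:two} yields $w(z)<\eta$, so $w(z)\le-\eta$ or $w(z)=0$.
In the first case $v'(z)<\gamma-K\eta=0$.
In the second case $z\in S_0$ and $c(z)=c'(z)<0$, so $v'(z)<v(z)<0$.
\end{proof}

\begin{lemma}\label{lem:face}
Let $(S,J,D)$ be an instance with $D\ne\emptyset$, and assume Proposition~\ref{prop:key} for all instances with smaller $\dim H$.
Let $w$ be an affine function that is nonnegative on $D$ and not identically zero on $H$.
Then there is a cut polyhedron $M_w$ such that $w\ge0$ on $M_w$, and
$$
\{x\in M_w\mid w(x)=0\}\subseteq\conv(X)\qquad\text{for every admissible }X.
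$$
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:lift} with $c=0$.
As rational functions are dense in $W$, there are cuts $f^1,\ldots,f^m\in W$ whose conic hull is a neighborhood of $w$ in $W$.
If $x$ satisfies these cuts, then $w(x)\ge0$, and $w(x)=0$ implies $f(x)=0$ for all $f\in W$.
If $S_0=\emptyset$, then $W$ contains the constant $1$, so $w(x)=0$ is impossible and we are done.

Otherwise $w(x)=0$ implies $x\in H_0$.
We have $D\cap H_0=(B\cap H_0)+\R^{J_0}_+$, so $(S_0,J_0,D\cap H_0)$ is an instance, and $\dim H_0<\dim H$.
Let $M'$ be the cut polyhedron that Proposition~\ref{prop:key} provides for it.
By Lemma~\ref{lem:lift}, each of the cuts defining $M'$ agrees on $H_0$ with a cut of $(S,J,D)$.
Let $M_w$ be defined by these cuts and $f^1,\ldots,f^m$.
Then $\{x\in M_w\mid w(x)=0\}\subseteq M'$.
If $X$ is admissible for $(S,J,D)$, then $X\cap S_0$ is admissible for the smaller instance, and hence $M'\subseteq\conv(X)$.
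\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
We use strong induction on $\dim H$, so Lemma~\ref{lem:face} is available.

We first reduce to the case $D\subseteq\conv(S)$.
Replacing $D$ by $D\cap\conv(S)$ changes neither the cuts nor the admissible sets, so we only have to check that this set has the required form.
By Lemma~\ref{lem:meyer}, $\conv(S)$ is defined by finitely many rational inequalities $f\ge0$, and these satisfy $\bar f_j\ge0$ for $j\in J$.
The coordinates outside $J$ are bounded on $D$.
Thus, for a large integer $\tau$, replacing $x_j$ by $\min\{x_j,\tau\}$ for all $j\in J$ maps $D\cap\conv(S)$ into itself.
Therefore
$$
D\cap\conv(S)=\big(D\cap\conv(S)\cap[0,\tau]^n\big)+\R^J_+,
$$
as required.

If $D=\emptyset$, then the constant $-1$ is a cut and there is nothing more to prove.
So let $\emptyset\ne D\subseteq\conv(S)$.
The set
$$
M^\circ:=\{x\in\conv(S)\mid x_j\le\tau\ \ \forall j\notin J\}
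$$
is a cut polyhedron with recession cone $\R^J_+$.
The main task is to prove the following statement.
\begin{equation}\label{eq:star}
\text{For each admissible $X$ there is a cut polyhedron $M_X\subseteq M^\circ\cap\conv(X)$.}\tag{$*$}
\end{equation}

Let us see that \eqref{eq:star} suffices.
As $M_X$ has finitely many vertices, there is a finite set $Z_X\subseteq X$ with $M_X\subseteq\conv(Z_X)+\R^J_+$.
A failure of admissibility is always witnessed by finitely many points of $S$.
Hence the admissible sets form a closed, and so compact, subset of $\{0,1\}^S$ in the product topology.
It is covered by the open sets $\{X'\mid Z_X\subseteq X'\}$.
Let $X_1,\ldots,X_m$ give a finite subcover.
Every admissible $X'$ contains some $Z_{X_i}$, and then $M_{X_i}\subseteq\conv(X')+\R^J_+=\conv(X')$.
So $M_{X_1}\cap\cdots\cap M_{X_m}$ is the desired cut polyhedron.

We now prove \eqref{eq:star}.
There is an affine function $w$, not identically zero on $H$, with $w\ge0$ on $D$ and $w\le0$ on $S\setminus X$.
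Indeed, we take $w=1$ if $X=S$, and otherwise we separate $D$ from $\conv(S\setminus X)$ within $H$.
Deleting from $X$ all points with $w<0$ leaves an admissible set, because a convex combination of points with $w\le0$ that lies in $D$ uses only points with $w=0$.
We may therefore assume that
\begin{equation}\label{eq:sandwich}
\{z\in S\mid w(z)>0\}\subseteq X\subseteq\{z\in S\mid w(z)\ge0\}.
\end{equation}
If $w\le0$ on $S$, then $w=0$ on $M^\circ\cap M_w$, and this polyhedron satisfies \eqref{eq:star} by Lemma~\ref{lem:face}.
From now on we assume that $w(z^+)>0$ for some $z^+\in S$.

We identify affine functions that agree on $H$, and use the norm $\|c\|:=\sup_{x\in H}|c(x)|/(1+\|x\|)$.
Let $\V$ be the closed cone of real affine functions that are nonnegative on $X$.

\begin{claim}\label{cl:local}
For each nonzero $c^0\in\V$ there are a neighborhood $U$ of $c^0$ and a cut polyhedron on which all functions in $\V\cap U$ are nonnegative.
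\end{claim}
\begin{cpf}
Suppose first that $c^0\ge0$ on $D$, and consider $M^\circ\cap M_{c^0}$, with $M_{c^0}$ from Lemma~\ref{lem:face}.
Each vertex $x$ of this polyhedron satisfies $c^0(x)>0$ or $x\in\conv(X)$.
In both cases $c(x)\ge0$ for all $c\in\V$ close to $c^0$.
Moreover, $\bar c_j\ge0$ for all $c\in\V$ and $j\in J$.
So this polyhedron has the required property.

Suppose now that $c^0$ is negative somewhere on $D$.
We show that near $c^0$ the cone $\V$ is defined by finitely many rational inequalities.
Let
$$
G:=\{r\in\vec H\mid r\ge0,\ \bar w(r)\ge0,\ \bar c^0(r)\le0\}.
$$
Our first step is to prove that $G$ is rational.
Let $r\in G$, and let $L_r$ be the smallest rational subspace containing $r$.
Then $L_r\subseteq\vec H$, and the vectors of $L_r$ vanish in every coordinate in which $r$ vanishes.

There are no $z\in S$ and $h\in L_r$ with $c^0(z+h)<0<w(z+h)$.
Otherwise, use Lemma~\ref{lem:dio}(ii) to find $g\in L_r\cap\Z^n$ very close to $h+tr$, with $t$ large.
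Then $g\ge0$, so $z+g\in S$, and $c^0(z+g)<0<w(z+g)$.
By \eqref{eq:sandwich}, this contradicts $c^0\in\V$.

Let $\Pi\subseteq\R^2$ be the image of $L_r$ under $(\bar c^0,\bar w)$.
We have shown that, for each $z\in S$, the set $(c^0(z),w(z))+\Pi$ misses the quadrant $\{(s,t)\mid s<0<t\}$.
If $\Pi\ne\{0\}$, it follows that $\Pi$ is a line $\{\alpha s=\beta t\}$ with $\alpha,\beta\ge0$ not both zero, and that $\alpha c^0\ge\beta w$ on $S$.
Here $\alpha>0$, because $w(z^+)>0$.
As $D\subseteq\conv(S)$, we obtain $c^0\ge0$ on $D$, a contradiction.
So $\Pi=\{0\}$.
Consequently $\bar c^0$ and $\bar w$ vanish on the rational subspace $L:=\sum_{r\in G}L_r$, and
$$
G=L\cap\R^n_+.
$$
In particular $z^++(G\cap\Z^n)\subseteq X$, so every $c\in\V$ satisfies $\bar c\ge0$ on $G$.

A point $z\in X$, regarded as a vector, violates each constraint in the definition of $G$ by at most $c^0(z)$ plus a constant.
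By Lemma~\ref{lem:hoffman} there is a constant $\kappa$ such that each $z\in X$ has a vector $r(z)\in G$ with
$$
\|z-r(z)\|\le\kappa(1+c^0(z)).
$$
The points $z\in X$ with $c^0(z)<1$ are thus within bounded distance of $L$.
As $L$ is rational, they lie in finitely many translates of $L$.
Applying Lemma~\ref{lem:dickson} in each translate, we find a finite set $Y\subseteq X$ such that all these points belong to $Y+G$.

Let $\varepsilon:=1/(1+2\kappa)$, and let $c$ satisfy $\|c-c^0\|\le\varepsilon$ together with
\begin{equation}\label{eq:finite}
c\ge0\text{ on }Y,\qquad \bar c\ge0\text{ on }G.
\end{equation}
Then $c(z)\ge0$ for all $z\in X$ with $c^0(z)<1$.
For $z\in X$ with $c^0(z)\ge1$ we have
$$
c(z)\ge c(z-r(z))\ge c^0(z)-\varepsilon\big(1+\kappa(1+c^0(z))\big)\ge0.
$$
So, within distance $\varepsilon$ of $c^0$, membership in $\V$ is equivalent to the finite rational system \eqref{eq:finite}.
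Let $U$ be a small rational polytope of affine functions with $c^0$ in its interior.
Then $\V\cap U$ is a rational polytope.
Its vertices are rational functions that are nonnegative on $X$, so they are cuts.
They define the required cut polyhedron.
\end{cpf}

The set of elements of $\V$ of norm one is compact.
By Claim~\ref{cl:local}, there is thus a cut polyhedron $M_X\subseteq M^\circ\cap M_w$ on which all of $\V$ is nonnegative.
In other words, $M_X$ lies in the topological closure of $\conv(X)$.
Since $\conv(X)+\R^J_+=\conv(X)$, the next claim completes the proof of \eqref{eq:star}.

\begin{claim}
Every vertex $x$ of $M_X$ lies in $\conv(X)$.
\end{claim}
\begin{cpf}
If $w(x)=0$, this follows from $x\in M_w$.
So let $w(x)>0$.
By Carath\'eodory's theorem, $x$ is a limit of convex combinations of $n+1$ points of $X$.
Pass to a subsequence in which the weights converge and each of the $n+1$ points is constant or tends to infinity.
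All terms are nonnegative vectors, so the weights of the points that tend to infinity go to zero.
Using \eqref{eq:sandwich}, we get
$$
x=\sum_{i=1}^m\mu_iz^i+r,\qquad z^i\in X,\quad\mu_i>0,\quad\sum_{i=1}^m\mu_i=1,\quad r\ge0,\quad\bar w(r)\ge0.
$$
Since $w(x)>0$, we may number the points so that $w(z^1)+\bar w(r)>0$.

The vertex $x$ is rational.
By Lemma~\ref{lem:dio}(i), there is a large integer $T$ such that $Tx\in\Z^n$ and each $T\mu_i$ is as close as we wish to an integer $k_i$.
Then $k_i\ge1$ and $\sum_ik_i=T$.
The vector $g:=Tx-\sum_ik_iz^i$ lies in $\vec H\cap\Z^n$ and is as close as we wish to $Tr$.
Hence $g\ge0$ and $w(z^1+g)>0$, so that $z^1+g\in X$.
Now
$$
Tx=(z^1+g)+(k_1-1)z^1+\sum_{i=2}^mk_iz^i
$$
is a sum of $T$ points of $X$.
\end{cpf}
This proves \eqref{eq:star}, and with it the proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:positive}]
Replacing $B$ by $\conv(B)$ does not change $\A(D)$, so we may assume that $(S,J,D)$ is an instance with $S=\N^n$.
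Let $M$ be the cut polyhedron from Proposition~\ref{prop:key}, defined by cuts $c^1,\ldots,c^m$.
For each affine $v$ that is nonnegative on $D$, the set $X_v:=\{z\in S\mid v(z)\ge0\}$ is admissible.
Hence $M\subseteq\A(D)$.

By Lemmas~\ref{lem:meyer} and~\ref{lem:sep}, for each $i$ there is an affine $v^i$ that is positive on $D$ and negative on $S(c^i)$.
Then $c^i\ge0$ on $X_{v^i}$, and so
$$
\A(D)\subseteq\bigcap_{i=1}^m\conv(X_{v^i})\subseteq M.
$$
Thus all three sets are equal.
\end{proof}

This proof works for every instance, and not only for $S=\N^n$.
It therefore also covers the variant in which integral upper bounds on some variables are kept in every knapsack relaxation, as is done for covering problems in \cite{bodur}.
One adds a slack coordinate for each bound and takes for $S$ the nonnegative integer solutions of the resulting equations.

\section{Non-polyhedral aggregation closures}
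\label{sec:negative}

In this section we prove Theorems~\ref{thm:example} and~\ref{thm:main}.
The obstruction is an inequality that holds on a face of the closure but cannot be lifted.

\begin{lemma}\label{lem:criterion}
Let $K\subseteq\R^n$ and let $u,c$ be affine functions.
Suppose that $\{x\in K\mid u(x)=0\}$ is nonempty and that $c\ge0$ on it.
Suppose also that for every $T\in\N$ some $x\in K$ satisfies $u(x)>0$ and $c(x)\le-Tu(x)$.
Then $K$ is not a polyhedron.
\end{lemma}
\begin{proof}
If $K$ were a polyhedron, duality for the linear program $\min\{c(x)\mid x\in K,\ u(x)=0\}$ would give $\lambda\in\R$ with $c+\lambda u\ge0$ on $K$.
This fails at the point given for any $T>\lambda$.
\end{proof}

From now on we use the functions
$$
u(x):=9-2x_1-3x_2,\qquad c(x):=3-x_1-3x_3+3x_4+9x_5.
$$
We identify $\R^4$ with the hyperplane $x_5=0$.
The fifth variable is included in the next lemma for use in Section~\ref{sec:mixed}.

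\begin{lemma}\label{lem:upper}
Let $K$ be the aggregation closure of $P^*$ or of $P^{**}$.
If $x\in K$ and $u(x)=0$, then $c(x)\ge0$.
\end{lemma}

\begin{proof}
Let $T\ge3$.
Aggregating the first two constraints with multipliers $T$ and $1/9$ gives
\begin{equation}\label{eq:agg}
x_3-x_4\le1+Tu(x)-\tfrac19x_1+x_5.
\end{equation}
We show that every $x\in\N^4\times\R_+$ satisfying \eqref{eq:agg} also satisfies
\begin{equation}\label{eq:cut}
c(x)+(3T+3)u(x)+\frac{7}{T-1}\,x_4\ge0.
\end{equation}
Then \eqref{eq:cut} is valid for $K$, and the lemma follows by letting $T\to\infty$.

Write $u=u(x)$ and $y=x_3-x_4$; both are integers.
If $u=0$, then $(x_1,x_2)$ is $(0,3)$ or $(3,1)$.
In the first case $y\le1+x_5$, so $c(x)=3-3y+9x_5\ge0$.
In the second case $y\le\frac23+x_5$.
By integrality $y\le3x_5$, so $c(x)=9x_5-3y\ge0$.

If $u\ne0$, then \eqref{eq:agg} and $2x_1\le9-u$ give
$$
c(x)+(3T+3)u\ \ge\ 3u-\tfrac23x_1+6x_5\ \ge\ \tfrac{10}3u-3+6x_5.
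$$
The right-hand side is positive when $u\ge1$.
When $u\le-1$ it is at least $-7|u|+6x_5$, while \eqref{eq:agg} implies $x_4+x_5\ge(T-1)|u|$.
As $7/(T-1)\le6$, inequality \eqref{eq:cut} follows.
\end{proof}

Next we construct points that survive every aggregation.
For $t\in\N$ define
\begin{align*}
\alpha&:=(0,3,1,0), & p^t&:=(4,0,t,0), & g&:=(0,0,1,1),\\
\beta&:=(3,1,0,0), & q^t&:=(5,0,0,t), & \omega&:=(\tfrac92,0,\tfrac12,0).
\end{align*}
These vectors satisfy
\begin{equation}\label{eq:id}
p^{t+1}+q^t=2\omega+tg,\qquad \alpha+p^t+q^t=3\beta+e^3+tg.
\end{equation}
Let $B^*:=\conv(\{\alpha,\beta,p^0,\omega\})$ and $Q^*:=B^*+\R_+g$.
Substitution shows that $Q^*\subseteq P^*$.

\begin{lemma}\label{lem:lower}
For each integer $T\ge1$, the point
$$
x^{(T)}:=\frac{3T^2\beta+p^T+T^2g}{3T^2+1}
$$
lies in $\A(Q^*)$. It satisfies $u(x^{(T)})>0$ and $c(x^{(T)})=-(3T+1)\,u(x^{(T)})$.
\end{lemma}

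\begin{proof}
Let $v$ be nonnegative on $Q^*$, and let $Y:=\{z\in\N^4\mid v(z)\ge0\}$.
Then $\alpha,\beta,p^0\in Y$ and $Y+g\subseteq Y$.
We write the numerator of $x^{(T)}$ as a sum of $3T^2+1$ points of $Y$.

If $p^T\in Y$, take $p^T+T^2g$ and $3T^2$ copies of $\beta$.
Otherwise there is $t<T$ with $p^t\in Y$ and $p^{t+1}\notin Y$.
By the first identity in \eqref{eq:id}, the midpoint of $p^{t+1}$ and $q^t$ lies in $Q^*$, so $q^t\in Y$.
Take $T$ copies of each of $\alpha$, $p^t$ and $q^t+(T-t)g$.
By the second identity their sum is $3T\beta+Te^3+T^2g$.
Adding $p^0$ and $3T^2-3T$ copies of $\beta$ gives the numerator.

The last statement holds because $u$ and $c$ vanish at $\beta$ and are constant along $g$, while $u(p^T)=1$ and $c(p^T)=-(3T+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
We have $\beta\in\A(Q^*)\subseteq\A(P^*)$ and $u(\beta)=0$.
By Lemmas~\ref{lem:upper} and~\ref{lem:lower}, the set $\A(P^*)$ satisfies the hypotheses of Lemma~\ref{lem:criterion}.
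\end{proof}

To transfer the example to other recession cones we use the following fact.

\begin{lemma}\label{lem:map}
Let $\phi:\R^n\to\R^{n'}$ be linear with $\phi(\N^n)\subseteq\N^{n'}$, and let $D\subseteq\R^n_+$ and $D'\subseteq\R^{n'}_+$ be nonempty.
If $\phi(D)\subseteq D'$, then $\phi(\A(D))\subseteq\A(D')$.
\end{lemma}
\begin{proof}
If $v\ge0$ on $D'$, then $v\circ\phi\ge0$ on $D$, and $\phi$ maps $\{z\in\N^n\mid v(\phi(z))\ge0\}$ into $\{z\in\N^{n'}\mid v(z)\ge0\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A nonempty polyhedron in the nonnegative orthant is the sum of the convex hull of its vertices and its recession cone.
So (i) implies (ii) by Theorem~\ref{thm:positive}, and (ii) clearly implies (iii).
We assume that $C$ is not a coordinate cone and show that (iii) fails.

Let $J$ be the set of coordinates that are not identically zero on $C$, so that $C\subsetneq\R^J_+$.
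The closed cone $C$ meets the relative interior of $\R^J_+$ but does not contain it.
Hence some point that is positive on $J$ lies on the boundary of $C$ within the span of $\R^J_+$.
Since $C$ is rational, there are a nonzero $a\in\Z^n$ supported on $J$ and a vector $r\in C\cap\Z^n$ with
$$
a^\transp y\le0\quad\forall y\in C,\qquad a^\transp r=0,\qquad r_j>0\quad\forall j\in J.
$$
We may assume that the entries of $a$ are coprime.
Choose $h\in\Z^n$ supported on $J$ with $a^\transp h=1$, and replace $r$ by a positive integer multiple so that $r\pm h\ge0$.
Write $a=a^+-a^-$ with $a^+,a^-\in\N^n$.
Define linear maps $\psi:\R^4\to\R^{n+2}$ and $\pi:\R^{n+2}\to\R^4$ by
\begin{align*}
\psi(x)&:=\big(x_3(r+h)+x_4(r-h),\ x_1,\ x_2\big),\\
\pi(y,x_1,x_2)&:=\big(x_1,\ x_2,\ (a^+)^\transp y,\ (a^-)^\transp y\big).
\end{align*}
Both send nonnegative integer vectors to nonnegative integer vectors.
The composition $\pi\circ\psi$ preserves $x_1$, $x_2$ and $x_3-x_4$.
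Thus it preserves $u$, $c$ and the two constraints of $P^*$.

Let $P:=\psi(B^*)+(C\times\{0\})$.
This is a rational polyhedron in $\R^{n+2}_+$ with recession cone $C\times\{0\}$.
Since $\psi(g)=(2r,0,0)$, we have $\psi(Q^*)\subseteq P$.
Since $a^\transp y\le0$ on $C$, we have $\pi(P)\subseteq P^*$.
Lemma~\ref{lem:map} gives
$$
\psi(\A(Q^*))\subseteq\A(P)\qquad\text{and}\qquad\pi(\A(P))\subseteq\A(P^*).
$$
By the first inclusion and Lemma~\ref{lem:lower}, $\A(P)$ contains $\psi(\beta)$ and all points $\psi(x^{(T)})$.
By the second inclusion and Lemma~\ref{lem:upper}, we have $c\circ\pi\ge0$ at the points of $\A(P)$ where $u\circ\pi=0$.
Lemma~\ref{lem:criterion}, applied with $u\circ\pi$ and $c\circ\pi$, shows that $\A(P)$ is not a polyhedron.
\end{proof}

\section{Extension to mixed-integer polytopes}
\label{sec:mixed}

Adding an upper bound on $x_4$ to $P^*$ makes its closure polyhedral, by Theorem~\ref{thm:positive}.
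Informally, a small multiple of the bound can be added to an aggregation without admitting new integer points nearby, and this removes the direction $g$.
A continuous variable registers even such a small weakening, and this is what the next proof exploits.
Observation~\ref{obs:farkas} holds for mixed-integer sets with the same proof.

\begin{proof}[Proof of Theorem~\ref{thm:mixed}]
Let $K$ be the aggregation closure of $P^{**}$.
We regard the vectors of Section~\ref{sec:negative} as vectors in $\R^5$ with last coordinate $0$, and we put $f:=e^3+\frac13e^5$.
The polytope $P^{**}$ contains
$$
\alpha,\quad\beta,\quad p^0,\quad\omega,\quad\beta+f,\quad\beta+g,\quad\beta+f+g.
$$
For an integer $T\ge1$, let
$$
s:=6T^2\beta+p^0+2T^2f+2T^2g-\tfrac T3e^5,\qquad y^{(T)}:=\frac{s}{6T^2+1}.
$$
The functions $u$ and $c$ vanish at $\beta$ and are constant along $f$ and $g$.
Hence $u(y^{(T)})>0$ and $c(y^{(T)})=-(3T+1)\,u(y^{(T)})$.
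Since $\beta\in K$, Lemmas~\ref{lem:criterion} and~\ref{lem:upper} reduce the theorem to the statement $y^{(T)}\in K$.

Let $v$ be nonnegative on $P^{**}$, let $Y:=\{z\in\N^4\times\R_+\mid v(z)\ge0\}$, and put $\theta:=1/(6T)$.
All the points listed above, except $\omega$, belong to $Y$.
We write $s$ as a sum of $6T^2+1$ points of $Y$.
In each of three cases we name at most $6T^2+1$ points, and the remaining ones are copies of $\beta$.

If $\beta+f-\theta e^5\in Y$, take $2T^2$ copies of this point, $2T^2$ copies of $\beta+g$, and $p^0$.

If $p^T\in Y$, note that $p^T=p^0+Tf-\frac T3e^5$.
Take $p^T$, together with $2T^2-T$ copies of $\beta+f$ and $2T^2$ copies of $\beta+g$.

In the remaining case $v(\beta+f-\theta e^5)<0\le v(\beta+f+g)$.
So $g':=g+\theta e^5$ satisfies $\bar v(g')>0$, and $Y+g'\subseteq Y$.
There is also $t<T$ with $p^t\in Y$ and $p^{t+1}\notin Y$.
By \eqref{eq:id},
$$
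v(p^{t+1})+v(q^t+t\theta e^5)=2v(\omega)+t\,\bar v(g')\ge0.
$$
Hence $q^t+t\theta e^5\in Y$, and so $q':=q^t+t\theta e^5+(T-t)g'\in Y$.
Again by \eqref{eq:id},
$$
\alpha+p^t+q'=3\beta+e^3+Tg'=3\beta+f+Tg-\tfrac16e^5.
$$
Take $2T$ copies of each of $\alpha$, $p^t$ and $q'$, together with $2T^2-2T$ copies of $\beta+f$ and the point $p^0$.

In all cases $y^{(T)}\in\conv(Y)$.
As $v$ was arbitrary, $y^{(T)}\in K$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{bodur}
M.~Bodur, A.~Del~Pia, S.~S.~Dey, M.~Molinaro, and S.~Pokutta.
Aggregation-based cutting-planes for packing and covering integer programs.
\emph{Mathematical Programming}, 171:331--359, 2018.

\bibitem{bp}
G.~Braun and S.~Pokutta.
A short proof for the polyhedrality of the Chv\'atal--Gomory closure of a compact convex set.
\emph{Operations Research Letters}, 42:307--310, 2014.

\bibitem{cassels}
J.~W.~S.~Cassels.
\emph{An Introduction to Diophantine Approximation}.
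Cambridge University Press, 1957.

\bibitem{cks}
W.~Cook, R.~Kannan, and A.~Schrijver.
Chv\'atal closures for mixed integer programming problems.
\emph{Mathematical Programming}, 47:155--174, 1990.

\bibitem{ddv}
D.~Dadush, S.~S.~Dey, and J.~P.~Vielma.
On the Chv\'atal--Gomory closure of a compact convex set.
\emph{Mathematical Programming}, 145:327--348, 2014.

\bibitem{dgl}
S.~Dash, O.~G\"unl\"uk, and D.~Lee.
On a generalization of the Chv\'atal--Gomory closure.
arXiv:2007.04880, 2020.

\bibitem{dglz}
A.~Del~Pia, D.~Gijswijt, J.~Linderoth, and H.~Zhu.
Integer packing sets form a well-quasi-ordering.
arXiv:1911.12841, 2019.

\bibitem{diw}
S.~S.~Dey, A.~Iroume, and G.~Wang.
The strength of multi-row aggregation cuts for sign-pattern integer programs.
\emph{Operations Research Letters}, 46:611--615, 2018.

\bibitem{dm}
S.~S.~Dey and M.~Molinaro.
Theoretical challenges towards cutting-plane selection.
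\emph{Mathematical Programming}, 170:237--266, 2018.

\bibitem{dp}
S.~S.~Dey and S.~Pokutta.
Design and verify: a new scheme for generating cutting-planes.
\emph{Mathematical Programming}, 145:199--222, 2014.

\bibitem{dickson}
L.~E.~Dickson.
Finiteness of the odd perfect and primitive abundant numbers with $n$ distinct prime factors.
\emph{American Journal of Mathematics}, 35:413--422, 1913.

\bibitem{ds}
J.~Dunkel and A.~S.~Schulz.
The Gomory--Chv\'atal closure of a nonrational polytope is a rational polytope.
\emph{Mathematics of Operations Research}, 38:63--91, 2013.

\bibitem{fl}
M.~Fischetti and A.~Lodi.
On the knapsack closure of 0-1 integer linear programs.
\emph{Electronic Notes in Discrete Mathematics}, 36:799--804, 2010.

\bibitem{hoffman}
A.~J.~Hoffman.
On approximate solutions of systems of linear inequalities.
\emph{Journal of Research of the National Bureau of Standards}, 49:263--265, 1952.

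\bibitem{meyer}
R.~R.~Meyer.
On the existence of optimal solutions to integer and mixed-integer programming problems.
\emph{Mathematical Programming}, 7:223--235, 1974.

\bibitem{ppp}
K.~Pashkovich, L.~Poirrier, and H.~Pulyassary.
The aggregation closure is polyhedral for packing and covering integer programs.
\emph{Mathematical Programming}, 195:1135--1147, 2022.

\bibitem{schrijver}
A.~Schrijver.
On cutting planes.
\emph{Annals of Discrete Mathematics}, 9:291--296, 1980.

\bibitem{zhu}
H.~Zhu.
Characterization of the cutting-plane closure.
arXiv:1911.12943, 2019.

\end{thebibliography}

\end{document}
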